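\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\RAFA}{\texttt{RAFA}}

\title{Switch When the Posterior Moves:\\ A Short Proof and a Correction of the \RAFA{} Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
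\maketitle

\begin{abstract}
Large language model (LLM) agents can learn an environment in context, but a guarantee for such an agent must account for the time it spends acting on an outdated context. The main theorem of \citet{liu2023} asserts a $\sqrt T$ Bayesian regret for the agent \RAFA{}, which refreshes its context whenever the posterior entropy has fallen by more than $\log2$. We show that this theorem is false as printed: one fixed instance satisfies all of its assumptions and has regret $\Omega(T/\log^2T)$. We then give a short proof of the asserted bound after changing one line of the algorithm, so that it switches on the Kullback--Leibler divergence between the current and the outdated posterior. The proof keeps the dependence on every parameter, has explicit constants, and dispenses with the regularity assumption. Its key step is the scalar inequality $q\le 2p+2(\sqrt p-\sqrt q)^2$, applied to the two posterior densities. Here, $T$ is the number of interactions.
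\end{abstract}

\tableofcontents

\section{Introduction}

An LLM that is prompted with past interactions can serve as a model of an unknown environment, and a planner can turn this model into actions. \citet{liu2023} build the agent ``reason for future, act for now'' (\RAFA) on this idea. The agent works in epochs, and the prompt stays frozen within each epoch. Their main result (Theorem 5.7) assumes posterior alignment, a regularity condition on information gains, and concentrability with coefficient $\kappa$. It asserts that the Bayesian regret satisfies
\begin{equation}\label{eq:claim}
\Reg(T)=\mathcal O\biggl(\frac{(\kappa+1)L\sqrt{\E[H_0-H_T]}}{1-\gamma}\sqrt T+\frac{\epsilon T}{1-\gamma}+\frac{L\,\E[H_0-H_T]}{1-\gamma}\biggr),
\end{equation}
where $H_t$ is the posterior entropy, $L$ bounds the values, $\gamma$ is the discount factor, and $\epsilon$ is the planning error. Our goal is a simple proof of \eqref{eq:claim}.

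For the algorithm exactly as printed, this goal cannot be met, because the statement is false. The original argument equates the squared error of the frozen model at the current state with its variance under the frozen posterior. However, the current state is generated by the unknown environment after the posterior was frozen. The environment can therefore lead the agent to exactly the state at which the frozen model is confidently wrong, while the entropy barely changes.

The repair also simplifies the analysis. We compute the error under the \emph{current} posterior, where it splits into a variance and a squared bias. A scalar inequality bounds the bias by the standard deviation and the Kullback--Leibler (KL) divergence between the two posteriors. If the agent switches on this divergence, then the chain rule for information controls the variances, the biases, and the number of switches together. Information gains under different posteriors are never compared, so the regularity assumption is not needed.

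Our contributions are as follows.
\textbf{(a)} We prove \eqref{eq:claim} for \RAFA{} with a KL switching condition, without the regularity assumption and with a constant in place of $\E[H_0-H_T]$ in the last term (Theorem~\ref{thm:main}). The proof is contained in Appendices~\ref{app:dec} and~\ref{app:main} and uses no result of \citet{liu2023}.
\textbf{(b)} We give a counterexample to the printed statement (Theorem~\ref{thm:counter}), so either its algorithm or its assumptions must change.
\textbf{(c)} We show how to keep the original threshold $\log2$, and we give conditions under which the unchanged algorithm satisfies \eqref{eq:claim} (Theorem~\ref{thm:fixed}).

\subsection{Literature}

\paragraph{Regret of LLM Agents.}
The closest work is \citet{liu2023}, whose setting we adopt. Their argument for \eqref{eq:claim} occupies Appendices C.2--C.4 and D.1 of their paper, about ten pages. We know of no other proof and of no earlier counterexample. We retain their splitting of the regret at the planned value, which is a performance difference argument \citep{kakade2002}. We also retain their use of Pinsker's inequality and the chain rule, which follows \citet{russo2016} and \citet{lu2019}. What we replace is the treatment of the frozen model. More recently, \citet{xiang2026} bound the regret of LLM agents that use posterior sampling. Their episodes have a fixed length, so no switching condition arises.

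\paragraph{Reinforcement Learning (RL) with Rare Switches.}
\citet{abbasi2015} analyze posterior sampling with data-dependent epochs. \citet{osband2016} point out a faulty conditioning step in that analysis, and their example refutes the step while leaving the theorem open. The error discussed here is of the same family, and in this case the conclusion fails as well. \citet{ouyang2017} let epoch lengths grow at most linearly. Our linearly growing threshold is similar in spirit, although it measures information instead of time.

\paragraph{Comparing Posteriors.}
It is classical that the entropy reduction and the KL divergence from prior to posterior have the same mean but can differ on individual outcomes \citep{lindley1956,blachman1968}. \citet{ishibashi2020} use the divergence between successive posteriors to stop active learning. Bounding a difference of means by a standard deviation and a squared Hellinger distance is also known. Our inequalities \eqref{eq:bias} and \eqref{eq:overlap} are crude forms of Lemmas 4.3 and 4.2 of \citet{wang2024}, and each has a one-line proof. See also \citet{foster2021} and \citet{wang2024b}. Our contribution is to apply such a bound to two posteriors of one agent and to match it with a switching threshold. Table~\ref{tab:com} compares the resulting guarantees.

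\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
\toprule
Switching Condition in Epoch $k$ & Regularity Assumption & Bound \eqref{eq:claim}\\
\midrule
Entropy reduction $>\log2$ \citep{liu2023} & assumed & fails (Theorem~\ref{thm:counter})\\
KL divergence $>\log2$ & assumed, in KL form & holds (Theorem~\ref{thm:fixed})\\
KL divergence $>(k+1)/T$ & none & holds (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabular}
\caption{Three switching conditions for \RAFA.}\label{tab:com}
\end{table}

\subsection{Notations}
We write $\Var$ for the variance, $\KL$ for the KL divergence, and $\log$ for the natural logarithm. The \emph{span} of a function is its supremum minus its infimum. For a random sequence $X=(X_t)_{0\le t<T}$, we set $\|X\|=(\E[\sum_{t<T}X_t^2])^{1/2}$.

\section{Bridging Posteriors and Regret}

\paragraph{Interaction Protocol.}
Each parameter $\theta$ specifies a Markov decision process (MDP) with transition kernel $P_\theta$, deterministic reward $r_\theta$, and discount factor $\gamma\in(0,1)$. The true parameter $\theta^\star\sim\PP_0$ and the initial state $s_0$ are independent. At step $t$, the agent plays $a_t=\pi_t(s_t)$ and observes $r_t=r_{\theta^\star}(s_t,a_t)$ and $s_{t+1}\sim P_{\theta^\star}(\cdot\,|\,s_t,a_t)$. The memory buffer is $\cD_t=\{(s_i,a_i,s_{i+1},r_i)\}_{i<t}$, and $\cF_t=\sigma(s_0,\cD_t)$. All spaces are standard Borel and all maps are measurable.

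\paragraph{Value Function.}
Let $V^\pi_\theta$ be the discounted value of a policy $\pi$ under $\theta$, let $\pi_\theta^\star$ be an optimal policy, and let $\pi^\star=\pi^\star_{\theta^\star}$. The Bellman operator is $B_\theta V=r_\theta+\gamma P_\theta V$. As in \citet{liu2023}, the constant $L$ bounds $|r+V(s)|$ over all rewards $r$, states $s$, and true or planned value functions $V$. Since $r$ and $s$ vary independently, both $V$ and $(s,r)\mapsto r+\gamma V(s)$ have span at most $2L$.

\paragraph{Posterior and Information.}
Let $\PP_t$ be the law of $\theta^\star$ given $\cF_t$, and let $H_t$ be its entropy. The information gain $I_t(s,a)$ is the mutual information between $\theta\sim\PP_t$ and the feedback $(s',r)$ that $\theta$ generates at $(s,a)$. Equivalently, it is the expected entropy reduction caused by this feedback. The total information, which we take to be finite, is
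\[
\cI=\E[H_0-H_T]=\E[\KL(\PP_T\|\PP_0)].
\]
For stopping times $0=\tau_0\le\dots\le\tau_n\le T$, the chain rule gives
\begin{equation}\label{eq:chain}
\E\Bigl[\sum_{i<n}\KL(\PP_{\tau_{i+1}}\|\PP_{\tau_i})\Bigr]\le\cI,
\qquad\text{and in particular}\qquad
\E\Bigl[\sum_{t<T}I_t(s_t,a_t)\Bigr]\le\cI .
\end{equation}
Indeed, let $\ell_t=\log\frac{\mathrm d\PP_t}{\mathrm d\PP_0}(\theta^\star)$, which is integrable because $\cI<\infty$. The $i$-th summand equals $\E[\ell_{\tau_{i+1}}-\ell_{\tau_i}\,|\,\cF_{\tau_{i+1}}]$. Appending $\tau_{n+1}=T$ adds a nonnegative term, after which the expectations telescope to $\E[\ell_T]=\cI$. The second inequality is the case $\tau_i=i$.

\paragraph{Sample Efficiency.}
The Bayesian regret is
\[
\Reg(T)=\E\Bigl[\sum_{t<T}\bigl(V^{\pi^\star}_{\theta^\star}(s_t)-V^{\pi_t}_{\theta^\star}(s_t)\bigr)\Bigr].
\]

\section{Algorithm}

\begin{algorithm}[ht]
\caption{\RAFA{} with a general switching condition.}\label{alg:rafa}
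\begin{algorithmic}[1]
\STATE \textbf{input}: An LLM, a planner $\texttt{PL}^\epsilon$, and a switching condition. Set $t\leftarrow0$.
\FOR{$k=0,1,\ldots$, as long as $t<T$,}
\STATE Set $t_k\leftarrow t$. Let $B_k$ be the Bellman operator of the model that the LLM predicts from $\cD_{t_k}$.
\STATE Compute $(\pi^k,V_k)\leftarrow\texttt{PL}^\epsilon(B_k)$.
\REPEAT
\STATE Set $\pi_t=\pi^k$, play $a_t=\pi_t(s_t)$, store the feedback, and set $t\leftarrow t+1$.
\UNTIL{the switching condition holds or $t=T$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Epochs.} Let $K$ be the number of epochs, and set $t_k=T$ for $k\ge K$. Each $t_k$ is a stopping time. In the analysis, whenever $t$ and $k$ occur together, $k$ is the epoch with $t_k\le t<t_{k+1}$. This index is $\cF_t$-measurable.

\medskip\noindent\textbf{Switching Conditions.} We consider the entropy condition, a growing KL threshold, and a fixed KL threshold:
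\begin{align}
H_{t_k}-H_t&>\log2,\tag{E}\label{E}\\
\KL(\PP_t\|\PP_{t_k})&>(k+1)/T,\tag{G}\label{G}\\
\KL(\PP_t\|\PP_{t_k})&>\log2.\tag{F}\label{F}
\end{align}
With \eqref{E}, Algorithm~\ref{alg:rafa} is Algorithm 4 of \citet{liu2023}. They call the planner at every step, but its input and hence its output are constant within an epoch. All three conditions require access to the posterior, and \eqref{G} also uses $T$.

\section{Theoretical Analysis}

Section~\ref{sec:ass} recalls the requirements on the planner and the LLM. Section~\ref{sec:main} states the regret bound, Section~\ref{sec:counter} shows that it fails under \eqref{E}, and Section~\ref{sec:fixed} treats the threshold $\log2$. The definition and the three assumptions below are Definition 5.1 and Assumptions 5.3, 5.6, and 5.5 of \citet{liu2023}, in our notation.

\subsection{Planning Optimality and Posterior Alignment}\label{sec:ass}

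\begin{definition}[$\epsilon$-Optimal Planner]\label{def:pl}
The planner $\texttt{PL}^\epsilon$ maps a model with Bellman operator $B$ to a pair $(\pi,V)$ such that, for some $Q$ with $|Q-BV|\le\epsilon$ everywhere, $V(s)=\max_aQ(s,a)=Q(s,\pi(s))$ for all $s$.
\end{definition}

\begin{assumption}[Posterior Alignment]\label{as:align}
Given a memory buffer and a query $(s,a)$, the LLM predicts $(s',r)$ according to the posterior predictive distribution.
\end{assumption}

Averaging $r+\gamma V(s')$ under this prediction gives $B_kV=\E_{\theta\sim\PP_{t_k}}[B_\theta V]$.

\subsection{Regret Bound of \RAFA{} with KL Switching}\label{sec:main}

Let $\nu_\theta^\star(\cdot\,|\,s)$ be the discounted visitation measure of $\pi_\theta^\star$ under $\theta$ from $s$, normalized to be a probability measure. The errors of the frozen model at the played action and along the optimal policy are
\begin{align*}
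\Delta_t(\theta)&=\bigl((B_\theta-B_k)V_k\bigr)(s_t,a_t),\\
N_t(\theta)&=\Bigl(\E_{s\sim\nu_\theta^\star(\cdot\,|\,s_t)}\bigl[\bigl((B_\theta-B_k)V_k\bigr)^2(s,\pi_\theta^\star(s))\bigr]\Bigr)^{1/2}.
\end{align*}
We abbreviate $\Delta_t=\Delta_t(\theta^\star)$ and $N_t=N_t(\theta^\star)$.

\begin{assumption}[Concentrability]\label{as:conc}
Along the run of the algorithm under consideration, $\|N/\Delta\|^2\le\kappa^2T$. Here, $0/0=0$ and $c/0=\infty$ for $c>0$.
\end{assumption}

\begin{theorem}[Bayesian Regret]\label{thm:main}
Under Assumptions~\ref{as:align} and~\ref{as:conc}, Algorithm~\ref{alg:rafa} with condition \eqref{G} satisfies
\[
\Reg(T)\le\frac{20(\kappa+1)L\sqrt{\E[H_0-H_T]}}{1-\gamma}\sqrt T+\frac{2\epsilon T}{1-\gamma}+\frac{4L}{1-\gamma}.
\]
The expected number of switches is at most $\sqrt{2T\,\E[H_0-H_T]}$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:dec} and~\ref{app:main}.
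\end{proof}

Theorem~\ref{thm:main} gives \eqref{eq:claim} for an arbitrary prior and with absolute constants. The term $4L/(1-\gamma)$ also appears in the last display of the original proof, where it is absorbed into the $\mathcal O$ notation.

\citet{liu2023} write Assumption~\ref{as:conc} with an inner conditional expectation given $\cD_{t_k}$, which their proof introduces through the tower property. We have accordingly stated it under the joint law of $\theta^\star$ and the trajectory. Their notation could also mean that $\theta$ is redrawn from $\PP_{t_k}$ with $s_t$ held fixed. Under that reading, Theorem~\ref{thm:main} holds with $30$ in place of $20$ (Appendix~\ref{app:reading}). The counterexample below satisfies both readings.

\subsection{Failure of Entropy Switching}\label{sec:counter}

The printed theorem uses \eqref{E} and makes one further assumption.

\begin{assumption}[Regularity]\label{as:reg}
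There is $\eta>0$ such that, whenever $u<t$ and $H_u-H_t\le\log2$, we have $I_u(s,a)\le4\eta\, I_t(s,a)$ for all $(s,a)$.
\end{assumption}

\begin{theorem}[Counterexample]\label{thm:counter}
There is a Bayesian MDP with countably many states and parameters, two actions, $\gamma=1/2$, $L=3$, and $0\le H_t\le\log6$ that has the following property. Algorithm~\ref{alg:rafa} with condition \eqref{E}, an aligned LLM, and $\epsilon=0$ satisfies Assumption~\ref{as:conc} with $\kappa=10$ and Assumption~\ref{as:reg} with $\eta=1$, and yet
\[
\Reg(T)\ge\frac{T-1}{300\,(\log_2(2T))^2}\qquad\text{for all }T\ge2.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

The instance does not depend on $T$, and \eqref{eq:claim} would give it regret $\mathcal O(\sqrt T)$. Hence Theorem 5.7 of \citet{liu2023} fails even if its hidden constant may depend on the instance. The faulty step, which occurs in the bounds on terms (a1) and (b1) in their Appendix C.4, is the identity
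\begin{equation}\label{eq:false}
\|\Delta\|^2=\E\Bigl[\sum_{t<T}\Var_{\theta\sim\PP_{t_k}}[\Delta_t(\theta)]\Bigr].
\end{equation}
It ignores the dependence between $s_t$ and $\theta^\star$ given $\cD_{t_k}$. In our instance, a hypothesis of small prior mass $w$ sends the agent to a state where the squared error is $(1-w)^2$ and the frozen variance is only $w(1-w)$.

\subsection{\RAFA{} with a Fixed Threshold}\label{sec:fixed}

The threshold $\log2$ requires no knowledge of $T$, and it can be kept at the price of regularity. Case (i) below is the printed theorem with the KL divergence substituted for the entropy reduction in the algorithm and in the regularity assumption. Case (ii) is the printed theorem with two added hypotheses, both of which its original proof uses tacitly.

\begin{theorem}[Fixed Threshold]\label{thm:fixed}
Let Assumptions~\ref{as:align} and~\ref{as:conc} hold. Suppose that either
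\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:rafa} uses \eqref{F}, and Assumption~\ref{as:reg} holds with $\KL(\PP_t\|\PP_u)$ in place of $H_u-H_t$; or
\item[(ii)] Algorithm~\ref{alg:rafa} uses \eqref{E}, Assumption~\ref{as:reg} and \eqref{eq:false} hold, and $H_t$ is almost surely nonincreasing.
\end{enumerate}
Then, with $\cI=\E[H_0-H_T]$,
\[
(1-\gamma)\Reg(T)\le(\kappa+1)L\sqrt{(12+40\eta)\,T\cI}+2\epsilon T+4L+\frac{4L\cI}{\log2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

For example, suppose that the prior is uniform on finitely many deterministic environments. Then every posterior is uniform on the environments consistent with the data, so $\KL(\PP_t\|\PP_u)=H_u-H_t$. For this class, case (i) is exactly the printed theorem.

\section{Conclusions}

The regret bound of \RAFA{} is false under entropy switching and true under KL switching. With a growing threshold, it follows from a regret decomposition, the chain rule, Pinsker's inequality, and one scalar inequality, and it needs no regularity assumption. For the unchanged algorithm, we obtain the bound only under additional hypotheses, and Theorem~\ref{thm:counter} shows that some addition is unavoidable. The counterexample does not settle the linear special case of \citet{liu2023}, and it has no bearing on their experiments, which use other switching conditions.

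\appendix

\section{Main Proofs}

\subsection{Regret Decomposition}\label{app:dec}

\begin{lemma}\label{lem:dec}
Under Assumption~\ref{as:conc}, for any switching condition,
\[
(1-\gamma)\Reg(T)\le(\kappa+1)\sqrt T\,\|\Delta\|+2\epsilon T+4L\,\E[K].
\]
\end{lemma}
\begin{proof}
The regret at step $t$ is $U_k(s_t)+W_k(s_t)$, where $U_k=V^{\pi^\star}_{\theta^\star}-V_k$ and $W_k=V_k-V^{\pi^k}_{\theta^\star}$. Definition~\ref{def:pl} gives $V_k(s)\ge(B_kV_k)(s,\pi^\star(s))-\epsilon$ and $V_k(s_t)\le(B_kV_k)(s_t,a_t)+\epsilon$. Combining these with the Bellman equations of $\pi^\star$ and $\pi^k$, we get
\begin{align*}
U_k(s)&\le\epsilon+\bigl((B_{\theta^\star}-B_k)V_k\bigr)(s,\pi^\star(s))+\gamma(P_{\theta^\star}U_k)(s,\pi^\star(s)),\\
W_k(s_t)&\le\epsilon-\Delta_t+\gamma(P_{\theta^\star}W_k)(s_t,a_t).
\end{align*}
Iterating the first inequality from $s_t$ and using Jensen's inequality yields $(1-\gamma)U_k(s_t)\le\epsilon+N_t$. In the second, $k$ and $W_k$ are determined by $(\theta^\star,\cF_t)$, so the last term has the same expectation as $\gamma W_k(s_{t+1})$. Subtract $\gamma W_k(s_t)$ from both sides and sum over $t$. Within each epoch, the differences $W_k(s_{t+1})-W_k(s_t)$ telescope to at most the span of $W_k$, which is at most $4L$. Hence
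\begin{equation}\label{eq:dec}
(1-\gamma)\Reg(T)\le\E\Bigl[\sum_{t<T}\bigl(N_t+|\Delta_t|\bigr)\Bigr]+2\epsilon T+4L\,\E[K].
\end{equation}
By the Cauchy--Schwarz inequality, the first term is at most $(\|N/\Delta\|+\sqrt T)\|\Delta\|\le(\kappa+1)\sqrt T\|\Delta\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The function $\Delta_t(\cdot)$ is determined by $\cF_t$ and has span at most $2L$. By Assumption~\ref{as:align}, it has mean zero under $\PP_{t_k}$. Let $m_t$ and $\sigma_t^2$ be its mean and variance under $\PP_t$, so that $\E[\Delta_t^2\,|\,\cF_t]=\sigma_t^2+m_t^2$. Let $d_t=\KL(\PP_t\|\PP_{t_k})$.

\paragraph{Variance.} By Pinsker's inequality, a function of span at most $2L$ has means under two laws $\mu$ and $\mu'$ whose squared difference is at most $2L^2\KL(\mu\|\mu')$. Apply this to $r+\gamma V_k(s')$, where $\mu$ is the law of the feedback at $(s_t,a_t)$ under $\theta$ and $\mu'$ is its mixture over $\PP_t$. Averaging over $\theta\sim\PP_t$ and then using \eqref{eq:chain}, we obtain
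\begin{equation}\label{eq:var}
\sigma_t^2\le2L^2I_t(s_t,a_t),\qquad\|\sigma\|^2\le2L^2\cI.
\end{equation}

\paragraph{Bias.} Let $p$ and $q$ be densities of $\PP_t$ and $\PP_{t_k}$ with respect to a common measure. Since $1-x\le-\log x$, we have $\int(\sqrt p-\sqrt q)^2=2\int p\,(1-\sqrt{q/p})\le d_t$. The inequality $q\le2p+2(\sqrt p-\sqrt q)^2$ therefore gives
\begin{equation}\label{eq:bias}
|m_t|=\Bigl|\int(\Delta_t(\theta)-m_t)\,q\Bigr|\le\int|\Delta_t(\theta)-m_t|\,\bigl(2p+2(\sqrt p-\sqrt q)^2\bigr)\le2\sigma_t+4Ld_t.
\end{equation}

\paragraph{Switches.} Each epoch $k\le K-2$ ends with $\KL(\PP_{t_{k+1}}\|\PP_{t_k})>(k+1)/T$. These thresholds sum to $K(K-1)/(2T)$, so \eqref{eq:chain} gives
\begin{equation}\label{eq:K}
\E[K(K-1)]\le2T\cI,\qquad\text{and hence}\qquad\E[K-1]\le\sqrt{2T\cI}.
\end{equation}
Within epoch $k$, we have $d_t\le(k+1)/T$. Thus $d_t^2\le\KL(\PP_t\|\PP_0)/T$ if $k=0$, and $d_t^2\le2K(K-1)/T^2$ if $k\ge1$. By \eqref{eq:chain} and \eqref{eq:K}, $\E[d_t^2]\le\cI/T+4\cI/T$, so $\|d\|^2\le5\cI$.

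\medskip
By \eqref{eq:bias}, $\sigma_t^2+m_t^2\le9\sigma_t^2+32L^2d_t^2$. Consequently,
\[
\|\Delta\|^2\le9\|\sigma\|^2+32L^2\|d\|^2\le178L^2\cI\le(14L)^2\cI.
\]
Inserting this bound and \eqref{eq:K} into Lemma~\ref{lem:dec} proves the theorem, since $14+4\sqrt2<20$.
\end{proof}

\section{Proofs of the Complementary Results}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\begin{proof}
Let $h$ be the binary entropy function.

\paragraph{Prior.} The parameter is $\theta=(b,z)$ with independent coordinates. The coordinate $z$ is uniform on $\{1,2,3\}$. The label $b$ equals $0$ with probability $9/10$. The other labels form disjoint blocks $J_1,J_2,\ldots$, where $J_m$ has $2^{2^m}$ equally likely labels of total mass $\frac3{10}4^{-m}$. Write $w_j$ for the prior probability of $b=j$. The entropy of $b$ is
\[
H(b)=h(1/10)+\tfrac1{10}\bigl(\tfrac43h(1/4)+3\log2\bigr)<0.61<\log2.
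\]

\paragraph{Environment.} The states are the initial state $\circ$ and the pairs $(j,y)$, where $j$ is a label and $y\in\{0,1,2,3\}$. Transitions do not depend on the action. From $\circ$, the next state is $(b,z)$ with probability $1/2$ and $(b,0)$ otherwise. From $(j,y)$, it is $(j,z)$ with probability $h(w_j)$ and $(j,0)$ otherwise. The actions are $0$ and $1$, with rewards
\[
r_\theta(\circ,a)=w_0-\mathbf 1\{b=0\},\qquad r_\theta((j,y),0)=w_j-\mathbf 1\{b=j\},\qquad r_\theta((j,y),1)=-1/2.
\]
The rewards lie in $[-1,1]$ and $\gamma=1/2$, so we may take $L=3$.

\paragraph{Run of the Algorithm.} Only three kinds of posterior occur. At $t=0$ it is the prior, with entropy $H(b)+\log3$. From $t=1$ until a state displays $z$, the label is known and $z$ is uniform, so the entropy is $\log3$. Afterwards, $\theta^\star$ is known and the entropy is $0$. Since $H(b)<\log2<\log3$, condition \eqref{E} is triggered only when $z$ is first displayed.

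Under the prior, action $1$ at $(j,y)$ has mean reward $-1/2$, and all other mean rewards are zero. Hence $V_0\equiv0$, and $\pi^0$ plays action $0$ at every $(j,y)$.

\paragraph{Regularity.} Let $u<t$ and $H_u-H_t\le\log2$. Then either $\PP_u=\PP_t$, or $u=0$ and $\PP_t$ is of the second kind. Only the latter case needs checking. The feedback consists of a function of $b$ and an independent, possibly erased, copy of $z$. Therefore
\begin{align*}
I_0(\circ,a)&=H(b)+\tfrac12\log3,& I_t(\circ,a)&=\tfrac12\log3,\\
I_0((j,y),a)&\le h(w_j)+h(w_j)\log3,& I_t((j,y),a)&=h(w_j)\log3.
\end{align*}
Both ratios are below $4$, so Assumption~\ref{as:reg} holds with $\eta=1$.

\paragraph{Concentrability.} In epoch $0$, the model error under $\theta$ is $r_\theta$ minus its prior mean. For every $\theta$, we thus have $N_0(\theta)\le1$ and $|\Delta_0(\theta)|\ge1/10$. From a state $(j,y)$, the first coordinate never changes, and $\pi_\theta^\star$ plays a single action forever. If this action is $0$, then $N_t(\theta)=|\Delta_t(\theta)|$, and otherwise $N_t(\theta)=0$. After the switch, the frozen posterior is the point mass at $\theta^\star$ and both errors vanish. Every ratio is therefore at most $10$ in absolute value, whether it is evaluated at $\theta^\star$ or at a fresh draw from $\PP_{t_k}$. Hence Assumption~\ref{as:conc} holds with $\kappa=10$ under both readings.

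\paragraph{Regret.} Fix $T\ge2$, and let $m$ be the least integer with $2^{m-1}\ge\log_2(2T)$, so that $2^m<4\log_2(2T)$. For $j\in J_m$, we have $w_j\le2^{-2^m}/10$, and hence
\[
h(w_j)\le2\sqrt{w_j}\le2^{-2^{m-1}}\le\frac1{2T}.
\]
Consider the event that $b\in J_m$ and none of $s_1,\ldots,s_{T-1}$ displays $z$. By a union bound over the steps after the first, its probability is at least $\frac3{10}4^{-m}\cdot\frac12\cdot\frac12$. On this event, the agent follows $\pi^0$ at the state $(b,0)$ for all $1\le t<T$. There the optimal value is $-1$ and the value of $\pi^0$ is $2(w_b-1)$, so each of these steps has regret $1-2w_b\ge4/5$. All other contributions to the regret are nonnegative. We conclude that
\[
\Reg(T)\ge\frac45\,(T-1)\cdot\frac3{40}\,4^{-m}\ge\frac{T-1}{300\,(\log_2(2T))^2}.\qedhere
\]
\end{proof}

The instance also applies to the two exploration variants of \citet{liu2023}, because its posteriors and switching times do not depend on the actions. A bonus proportional to $\sqrt{I_0(s,a)}$ only favors action $0$. A parameter sampled from the prior selects action $1$ at $(b,0)$ with probability $w_b\le1/10$ when $b\ne0$. Both variants thus obey the same lower bound, up to a factor $9/10$.

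\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
We keep the notation of Appendix~\ref{app:main} and set $\bar\sigma_t^2=\Var_{\theta\sim\PP_{t_k}}[\Delta_t(\theta)]$. In both cases, the argument for \eqref{eq:var} and regularity give $\bar\sigma_t^2\le2L^2I_{t_k}(s_t,a_t)\le8\eta L^2I_t(s_t,a_t)$. Hence $\|\bar\sigma\|^2\le8\eta L^2\cI$. Moreover, $\E[K-1]\le\cI/\log2$, by \eqref{eq:chain} in case (i) and by the monotonicity of $H_t$ in case (ii).

In case (ii), \eqref{eq:false} states that $\|\Delta\|=\|\bar\sigma\|$. In case (i), we have $d_t\le\log2$, so Pinsker's inequality gives $\int\min(p,q)\ge1-\sqrt{(\log2)/2}\ge2/5$. Integrating $m_t^2\le2(\Delta_t(\theta)-m_t)^2+2\Delta_t(\theta)^2$ against $\min(p,q)$ yields
\begin{equation}\label{eq:overlap}
m_t^2\le5(\sigma_t^2+\bar\sigma_t^2).
\end{equation}
In either case, $\|\Delta\|^2\le6\|\sigma\|^2+5\|\bar\sigma\|^2\le(12+40\eta)L^2\cI$, and Lemma~\ref{lem:dec} completes the proof.
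\end{proof}

\subsection{The Other Reading of Assumption~\ref{as:conc}}\label{app:reading}

Let $c_t^2=\E_{\theta\sim\PP_{t_k}}[N_t(\theta)^2/\Delta_t(\theta)^2]$, and suppose that $\|c\|^2\le\kappa^2T$ holds in place of Assumption~\ref{as:conc}. We have $p\le\sqrt{2pq}$ where $p\le2q$. Elsewhere, $2q\le\sqrt{2pq}$ and $p\le2q+2(\sqrt p-\sqrt q)^2$. Thus $p\le\sqrt{2pq}+2(\sqrt p-\sqrt q)^2$ everywhere. Since $0\le N_t(\theta)\le2L$, the Cauchy--Schwarz inequality gives
\[
\E[N_t\,|\,\cF_t]\le\int N_t(\theta)\sqrt{2pq}+4Ld_t\le\sqrt2\,c_t\,\bigl(\E[\Delta_t^2\,|\,\cF_t]\bigr)^{1/2}+4Ld_t.
\]
Hence $\E[\sum_{t<T}N_t]\le\sqrt T\,(\sqrt2\kappa\|\Delta\|+4L\|d\|)$. Neither \eqref{eq:dec} nor the bounds on $\|\Delta\|$, $\|d\|$, and $\E[K]$ in Appendix~\ref{app:main} use concentrability. Together they give Theorem~\ref{thm:main} with $20(\kappa+1)$ replaced by $14\sqrt2\,\kappa+14+4\sqrt5+4\sqrt2\le30(\kappa+1)$.

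\end{document}
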